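# Information thermodynamics of bluffing: the Glosten–Milgrom model with a large but finite number of informed traders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Touzo, Marsili and Zagier proved a second law, $\mathbb E[G]\le TH[Y]$, for a Glosten–Milgrom market with infinitely many competitive informed traders. We show that, if the fraction $\nu$ of informed orders is at most $1/2$, this law fails for every sufficiently large finite number $K$ of informed traders. For such $K$ the finite-horizon game has a unique symmetric equilibrium in public strategies. The best constant in the second law is then an explicit temperature $T_*>T$ that does not depend on $K$, and $T_*/T\to2$ as $\nu\to0$. The violation occurs at long horizons, for priors that are exponentially close (in $K$) to $0$ or $1$. In a continuous-time version of the model, describing high temperatures, we construct for every $K\ge2$ an equilibrium that violates the original bound at every prior.

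---

A trader who profits from private information also reveals it. For the Glosten–Milgrom (GM) model [1] with a binary asset value $Y$, Touzo, Marsili and Zagier [2] expressed this trade-off as a second law of thermodynamics. If a fraction $\nu$ of the orders comes from informed traders, their total gain $G$ satisfies

$$\mathbb E[G]\le TH[Y],\qquad T=\Bigl(\frac{1+\nu}2\log\frac{1+\nu}{1-\nu}\Bigr)^{-1},\tag{1}$$

where $H[Y]$ is the entropy of $Y$. Carmier [3] extended this to finite horizons, by proving an inequality for each single trade.

Both results take the behaviour of informed traders as given: they buy if $Y=1$ and sell if $Y=0$. This is justified in [2] by an infinite population, in which nobody trades twice. It is also observed there that a lone trader who commits to a low trading frequency can raise the temperature at will. One would expect the best constant for $K$ traders to interpolate between these cases, and to approach $T$ as $K$ grows. In Kyle's model, for comparison, two insiders already compete their information into the price very quickly [4].

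This paper shows that the expected limit is wrong. We keep the trading rules of [2] and only make the number $K$ of informed traders finite. For $\nu\le1/2$ and $K\ge K_0(\nu)$, the game with $N$ rounds and prior $p=P(Y=1)$ has a unique symmetric equilibrium in public strategies, and its gain $G_N$ satisfies

$$\sup_{p,\,N}\ \frac{\mathbb E[G_N]}{H[Y]}=T_*>T.\tag{2}$$

This is our main result. The temperature $T_*$ is given in Eq. (10) and is the same for all such $K$. We also show that the number of competitors needed for (1) to hold at an extreme prior is of order $\log\frac1{p(1-p)}$.

The cause is bluffing, i.e. trading against one's own information. Bluffing by a *single* long-lived insider is known from the work of Chakraborty and Yılmaz [5] and of Back and Baruch [6]. Takayama [7] gave conditions for uniqueness in the one-insider game, using the backward recursion from which we also start. Sonntag [8, Appendix D] bounds the profit of insiders in Kyle auctions with a binary value. What is new here is that bluffing survives arbitrarily strong competition, and that its effect on the second law can be computed exactly.

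Section 1 defines the game. Section 2 identifies $T_*$ and states the results, and Section 3 proves them. Section 4 discusses their scope.

## 1 The Glosten–Milgrom model with $K$ informed traders

The asset is worth $Y=1$ with probability $p\in(0,1)$, and $Y=0$ otherwise. In each of $N$ rounds, one trader is drawn and submits an order to buy or to sell one unit. With probability $1-\nu$ he is a noise trader, who tosses a fair coin. Otherwise he is one of $K$ informed traders, chosen uniformly. These know $Y$, and each maximises his own expected total gain.

The market maker sees the orders but not their authors. Her ask $a$ and bid $b$ are the expectations of $Y$ given the past orders and, respectively, a new buy or sell order.

A *public strategy* gives the probability of buying as a function of $Y$ and of the past orders. It is a *symmetric equilibrium* if, when all informed traders use it and the quotes are computed from it, none of them gains by any deviation.

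Each trader faces a finite decision problem whose state is $Y$ together with the order history. Because of the noise traders, every state has positive probability. Hence a public strategy is an equilibrium if and only if no deviation at a single state is profitable. Moreover, the continuation of an equilibrium after any history is again an equilibrium.

Throughout we assume $0<\nu\le1/2$ and write

$$\eta=\frac{1-\nu}2,\quad \rho=\frac{1+\nu}2,\quad q=\frac\eta\rho=e^{-h},\quad \varepsilon=\frac1K,\quad \pi(x)=\frac1{1+e^{-x}},$$

so that $T=1/(\rho h)$. The letter $x$ denotes the market maker's current log-odds, and $\pi=\pi(x)$ is the price.

Let $u,v\in[\eta,\rho]$ be the probabilities of a buy order given $Y=0$ and given $Y=1$. The competitive behaviour of [2] is $(u,v)=(\eta,\rho)$. The next value $\hat x$ of the log-odds is one of

$$x_+=x+\log\frac vu,\qquad x_-=x+\log\frac{1-v}{1-u},$$

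and $a=\pi(x_+)$, $b=\pi(x_-)$. Note that $|x_\pm-x|\le h$.

We write $\mathbb E_0,\mathbb E_1$ for averages over one round given $Y=0,1$. With $P=\pi v+(1-\pi)u$, Bayes's rule gives

$$\frac{\mathbb E_0[\pi(\hat x)]}{\pi}=\frac{\mathbb E_1[1-\pi(\hat x)]}{1-\pi}=1-\frac{(v-u)^2}{P(1-P)}\,\pi(1-\pi),\tag{3}$$

$$\mathbb E_1\bigl[e^{-(\hat x-x)/2}\bigr]=\sqrt{uv}+\sqrt{(1-u)(1-v)}.\tag{4}$$

Suppose that the $n$-round game has a unique symmetric equilibrium for every prior. Let $V(x)=V_n(x)$ be the expected total gain of the informed traders given $Y=0$. By symmetry, their gain given $Y=1$ is $V(-x)$. Each trader expects a share $\varepsilon$ of the total. So, with $n+1$ rounds left, the advantage of bluffing over honest trading is

$$\begin{aligned}&\varepsilon\,[V(x_+)-V(x_-)]-(a+b)&&\text{if }Y=0,\\ &\varepsilon\,[V(-x_-)-V(-x_+)]-(2-a-b)&&\text{if }Y=1.\end{aligned}\tag{5}$$

A pair $(u,v)$ is an equilibrium of this round exactly when traders always bluff if (5) is positive and never bluff if it is negative.

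Put $f=e^{-x}V$, and let a tilde mark quantities with $n+1$ rounds left. Then

$$\tilde V(x)=e^x\phi+\mathbb E_0[V(\hat x)],\qquad \tilde f(x)=\phi+\mathbb E_1[f(\hat x)],\qquad \phi=e^{-x}\bigl[(\rho-u)b-(u-\eta)a\bigr].\tag{6}$$

## 2 The information thermodynamics of the game

### 2.1 The temperature of a market with bluffing

The market maker breaks even, and a noise trader loses half the spread on average. So the expected informed gain in one round is $g=\eta(a-b)$. Let $I$ be the mutual information between $Y$ and the order of that round, given the past orders. We call $g/I$ the *local temperature*.

Consider low prices, and suppose that $v=\rho$. Define

$$r_+=\frac\rho u,\quad r_-=\frac\eta{1-u},\quad d(u)=r_+-r_-=\frac{\rho-u}{u(1-u)},\quad D(u)=\rho\log r_++\eta\log r_-.$$

As $x\to-\infty$ we have $g=\eta\pi d(u)+O(\pi^2)$ and $I=\pi D(u)+O(\pi^2)$. Hence, uniformly for $u\in[\eta,\frac12]$,

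$$\frac gI=\tau(u)+O(e^x),\qquad \tau(u)=\frac{\eta\,d(u)}{D(u)},\qquad \tau(\eta)=T.\tag{7}$$

Similarly,

$$\phi=\phi_0(u)+O(e^x),\qquad \phi_0(u)=\eta\,d(u)-\nu,\tag{8}$$

where the partial derivatives of the remainder are also $O(e^x)$.

The function $\phi_0$ has negative derivative, with $\phi_0(\eta)=\nu q$ and $\phi_0(\frac12)=-\nu^2$. Its unique zero in $(\eta,\frac12)$ is

$$u_*=\frac{1-\nu}{1+\sqrt{1-4\nu q}},\tag{9}$$

and we define

$$\boxed{\;T_*=\tau(u_*)=\nu\Bigl(\rho\log\frac\rho{u_*}+\eta\log\frac\eta{1-u_*}\Bigr)^{-1}.\;}\tag{10}$$

The ratio $T_*/T$ is about $1.04$, $1.45$ and $1.79$ for $\nu=0.5$, $0.25$ and $0.1$.

The intuition behind (10) is as follows. Let $Y=0$ and let the price $\pi$ be small. A bluff costs $O(\pi)$. Under competitive play, it raises the future gain of the group by an amount of order $\pi\log(1/\pi)$. For small enough $\pi$ even a share $1/K$ of this exceeds the cost, so traders bluff. Bluffing then increases until it absorbs their whole current profit, which happens at $u=u_*$. Buy orders become less informative as a result, and this benefits the informed traders in the unlikely case $Y=1$.

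### 2.2 The gain of informed traders

**Theorem 1.** *Let $0<\nu\le1/2$. Then $T_*>T$, and $T_*/T\to2$ as $\nu\to0$. There are positive constants $K_0,c,C$, depending only on $\nu$, such that the following hold for all $K\ge K_0$.*

*(i) For every $N$ and $p$, there is exactly one symmetric equilibrium in public strategies.*

*(ii) For every $p$, its gain satisfies*

$$T_*H[Y]-CKp(1-p)\ \le\ \liminf_{N\to\infty}\mathbb E[G_N]\ \le\ \sup_N\mathbb E[G_N]\ \le\ T_*H[Y].\tag{11}$$

*(iii) The inequality $\mathbb E[G_N]\le TH[Y]$ holds for all $N$ if $p(1-p)\ge e^{-cK}$. It fails for all large $N$ if $p(1-p)\le e^{-CK}$.*

Since $H[Y]/p\to\infty$ as $p\to0$, Eq. (11) implies (2).

### 2.3 High temperatures

The case of small $K$ can be treated in a continuous model. Measure time in units of $\nu^{-2}$ rounds and gains in units of $T\sim1/\nu$, and let $\nu\to0$ formally. The cumulative order flow becomes

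$$dX_t=\frac1K\sum_{i=1}^K\omega^i_t\,dt+dB_t,\qquad |\omega^i_t|\le1,\tag{12}$$

where $B$ is a Brownian motion and trader $i$ chooses $\omega^i_t$ knowing $Y$ and $X_{\le t}$.

The price $p_t=P(Y=1\mid X_{\le t})$ is computed from the equilibrium strategies. Trader $i$ maximises $\limsup_{t\to\infty}\mathbb E\int_0^tK^{-1}\omega^i_s(Y-p_s)\,ds$. We take this as a model in its own right. In these units, the second law (1) reads $\mathbb E[G]\le H[Y]$.

**Theorem 2.** *For every $K\ge3$, the game (12) has a symmetric equilibrium in which*

$$H[Y]<\mathbb E[G]<2H[Y]\quad\text{for all }p\in(0,1),\qquad \lim_{p\to0}\frac{\mathbb E[G]}{H[Y]}=2.$$

*For $K=2$ and every $\lambda\ge2$, it has a symmetric equilibrium with $\mathbb E[G]=\lambda H[Y]$.*

## 3 Asymptotics and inequalities for the equilibrium gain

The main task is to bound the slope of the value function uniformly in the horizon. We do this with barriers, as in the comparison method for monotone difference schemes. Unless stated otherwise, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $\nu$.

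**1.** *The function $\tau$ is strictly increasing on $[\eta,\rho)$, and hence $T_*>T$.*

Put $s=\rho-u$. We have $D'=-d$ and $-d'=(\rho\eta+s^2)/(u(1-u))^2$. So $\tau'>0$ is equivalent to

$$\frac{s^2}{\rho\eta+s^2}-D(\rho-s)>0.\tag{13}$$

The left side vanishes at $s=0$. For $s>0$, its derivative has the sign of $2\rho\eta(\rho\eta+\nu s-s^2)-(\rho\eta+s^2)^2$, which is concave in $s$ and positive at $0$. So the left side first increases and then possibly decreases, and it suffices to check (13) at $s=\nu$. There it reads $(1+3\nu^2)h/\nu<4$. This expression increases with $\nu$, and equals $\frac72\log3<4$ at $\nu=\frac12$.

As $\nu\to0$ we have $d\sim4s$ and $D\sim2s^2$, uniformly in $u$, so $\tau\sim1/s$. Since $\rho-\eta=\nu$ and $\rho-u_*=\nu u_*(1-u_*)/\eta\sim\nu/2$, we get $T_*/T\to2$.

**2.** *In a competitive round, $g<TI$.*

This is Carmier's lemma [3], and we include a short version of his proof. Put $s=(2P-1)^2<\nu^2$ and $k(t)=\sum_{j\ge0}t^j/(4j+2)=\operatorname{artanh}(\sqrt t)/(2\sqrt t)$. Then $g=\eta(\nu^2-s)/(\nu(1-s))$, and

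$$I=\int_s^{\nu^2}k(t)\,dt,\qquad \frac gT=\int_s^{\nu^2}\frac{(1-\nu^2)^2k(\nu^2)}{(1-t)^2}\,dt.$$

The coefficients of $k$ decrease. So $(1-t)k(t)$, and with it $(1-t)^2k(t)$, is strictly decreasing, which proves the claim.

**3.** In a competitive round, $\phi'(x)=-\chi(x)$ with $\chi(x)=\nu q\,\pi'(x-h)$. We now construct a barrier for this source term.

*There are $\sigma<\eta/\nu$, $\delta>0$ and a continuous function $W>0$ such that*

$$W(x)-\rho W(x+h)-\eta W(x-h)\ge\chi(x)+c\,\pi(x)W(x),\tag{14}$$

$$W(x)=\sigma+O(e^x)\quad(x\to-\infty),\qquad W(x)\sim\delta e^{-x/2}\quad(x\to+\infty).\tag{15}$$

We use the lattice sum by which the competitive gain is expressed in [2, Section 3]. Set

$$S(x)=\frac1\nu\sum_{k\in\mathbb Z}\min(1,q^{-k})\,\chi(x+kh),\qquad \Pi(x)=q\sum_{k\in\mathbb Z}\pi'(x+kh).$$

Comparing coefficients gives $S(x)-\rho S(x+h)-\eta S(x-h)=\chi(x)$. Also, $S=\Pi+O(e^x)$ at $-\infty$ and $S=O(xe^{-x})$ at $+\infty$.

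The function $\pi'$ is unimodal, with integral $1$ and maximum $\frac14$. Since $h\ge2\nu$,

$$\Pi\le\sigma_0:=q\Bigl(\frac1h+\frac14\Bigr)\le\frac\eta\nu\cdot\frac{2+\nu}{2+2\nu}<\frac\eta\nu.$$

Choose $\delta>0$ with $\sigma:=\sigma_0+\delta<\eta/\nu$, and put

$$W=S+(\sigma_0-\Pi)(1-\pi)+\delta w,\qquad w=\sqrt{1-\pi}.$$

Then (15) holds, and $W\asymp w$.

The first term of $W$ contributes $\chi$ to the left side of (14). The second contributes a nonnegative amount, by (3) and the $h$-periodicity of $\Pi$. For the third, (3) and Jensen's inequality give $1-\mathbb E_1[w(\hat x)]/w(x)\ge c\pi(1-\pi)$. By (4) this quantity has a positive limit at $+\infty$, so it is in fact at least $c\pi$. This proves (14).

The relevance of the threshold $\eta/\nu$ is that

$$\frac{|\phi_0'(u)|}{d(u)}=\eta\Bigl(\frac1{\rho-u}+\frac1u-\frac1{1-u}\Bigr)\ge\frac\eta\nu\qquad(\eta\le u\le\tfrac12).\tag{16}$$

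We shall see that bluffing damps slopes below this threshold.

**4.** We now solve the game. Define

$$m(u)=\frac{r_++r_-}{r_+-r_-}=\nu+\frac{2\rho\eta}{\rho-u}>1,\qquad F_*=m(u_*).$$

Let $U(F)=\eta$ for $F\le m(\eta)$, and $U(F)=m^{-1}(F)$ otherwise. Fix $M$ with $F_*<M<m(\frac12)$, and fix $\alpha>0$ with $\sigma e^{\alpha M}<\eta/\nu$. Write $f_n=e^{-x}V_n$ and $F_n=\varepsilon f_n$.

**Proposition.** *There are positive constants $\beta,\Lambda,L,c_0,K_0$, depending only on $\nu$, with the following property. For $K\ge K_0$ and $n\ge0$, the $n$-round game has a unique symmetric equilibrium for every prior. The function $V_n$ is locally Lipschitz, $0\le F_n\le M$, and almost everywhere*

$$|f_n'(x)|\le Z_n(x):=W(x)\,e^{\alpha F_n(x)+\beta\varepsilon x}\qquad(x\in\mathbb R),\tag{17}$$

$$|V_n'(x)|\le R(x):=L\,\pi(x)\exp\bigl(-\Lambda e^{-\beta\varepsilon x}\bigr)\qquad(x\ge0).\tag{18}$$

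*With $n+1$ rounds left, play is competitive for $|x|\le c_0K$. For $x\le-c_0K$ we have $v=\rho$ and $u=u_n(x)<\frac12$. Writing $y=e^{-\beta\varepsilon|x|}$, we have there*

$$u_n(x)=U(F_n(x))+O(\varepsilon y),\qquad F_n(x)\le F_*+C\varepsilon.\tag{19}$$

*For $x\ge c_0K$, play is the mirror image: $u=\eta$ and $v=1-u_n(-x)$.*

*Proof.* We shall choose $\beta\le1$ small, then $\Lambda$ large, then $L$, and finally $K_0$. In this proof, $c$, $C$ and $O(\cdot)$ do not depend on these choices or on $n$.

We use induction on $n$, starting from $V_0=0$. Assume uniqueness and the bounds on $F_n$, $f_n'$ and $V_n'$, and drop the index $n$.

Since $V$ is bounded, $f(+\infty)=0$. So (15) and (17) give

$$|F'|\le C\varepsilon y,\qquad |f(x)|\le C\bigl(1+\max(-x,0)\bigr).\tag{20}$$

In particular $|V'|\le C$ on $[-h,0]$. Hence, for large $L$, the bound (18) holds on all of $[-h,\infty)$.

*The equilibrium of one round.* By symmetry, let $x\le0$. For any $(u,v)$, the second line of (5) is at most $2hL\varepsilon-2\eta<0$. Therefore $v=\rho$. The first line of (5), divided by $e^x$, is then

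$$\Psi(u,x)=r_+F(x_+)-r_-F(x_-)-\frac{r_+}{1+e^xr_+}-\frac{r_-}{1+e^xr_-}.$$

By (20), we can choose $c_0$ so small that, for large $K$, we have $F\le1$ for $x\ge-c_0K$ and $\Psi<0$ for $-c_0K\le x\le0$. On this interval, $u=\eta$.

Now let $x\le-c_0K$. Here $e^x\le\varepsilon^2y$ for large $K$, so

$$\Psi=d(u)F(x)-(r_++r_-)+O(\varepsilon y).\tag{21}$$

This is negative for $u\ge\frac12$, because $F\le M<m(\frac12)$.

On $[\eta,\frac12]$, the main term of (21) is $d(u)(F(x)-m(u))$. So $\Psi$ has the sign of $F(x)-m(u)$ whenever $|F(x)-m(u)|>C_1\varepsilon$, for a suitable constant $C_1$. On the interval of $u$ where $|F(x)-m(u)|\le2C_1\varepsilon$, we differentiate the definition of $\Psi$ and use (20). This gives, almost everywhere,

$$\partial_u\Psi=d'F-(dm)'+O(\varepsilon)=-d\,m'+O(\varepsilon)\le-c.\tag{22}$$

The round therefore has exactly one equilibrium. It is $u=\eta$ if $\Psi(\eta,x)\le0$, and the unique zero of $\Psi$ otherwise. This proves existence and uniqueness with $n+1$ rounds, and (21) gives the first part of (19). Note that $v-u\ge\nu/2$ at every $x$.

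Next, $\partial_x\Psi=\varepsilon J+O(e^x)$, where

$$J=r_+f'(x_+)-r_-f'(x_-)=O(y).$$

Together with (22), this shows that $u(x)$ is locally Lipschitz, with $|u'|\le C\varepsilon y$. The maps $x\mapsto x_\pm$ thus have slope $1+O(\varepsilon y)$ and are bi-Lipschitz. So $\tilde V$ is locally Lipschitz, and the chain rule applies almost everywhere. On the set $\{u=\eta\}$ we have $u'=0$ almost everywhere. On the set $\{u>\eta\}$,

$$u'=\gamma J+O(\varepsilon^2y),\qquad \gamma=\frac\varepsilon{d(u)\,m'(u)}\asymp\varepsilon.\tag{23}$$

*The range of $\tilde F$.* By (6) and (20), $\tilde F=F+O(\varepsilon)$. If $u=\eta$, then $\phi\ge0$. If $u>\eta$, then $F\ge m(\eta)-C\varepsilon$. In both cases $\tilde F\ge0$.

For the upper bound there are three cases.

- If $x\ge-c_0K$, then $\tilde F\le1+C\varepsilon<F_*$.
- If $x\le-c_0K$ and $\phi\le0$, then $\tilde F\le\sup F$.
- If $x\le-c_0K$ and $\phi>0$, then $u\le u_*+C\varepsilon$ by (8). Since $\Psi\le0$ in equilibrium, (21) gives $\tilde F\le F_*+C\varepsilon$.

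Hence $\sup\tilde F\le\max(\sup F,\,F_*+C\varepsilon)$. The same holds at every earlier step, so $F,\tilde F\le F_*+C\varepsilon\le M$. This completes (19), and shows that $\phi_0(u)\ge-C\varepsilon$.

*The bound (17).* Write

$$Z(\hat x)=\tilde Z(x)\,\frac{W(\hat x)}{W(x)}\,e^{\zeta},\qquad \zeta=\alpha\bigl(F(\hat x)-\tilde F(x)\bigr)+\beta\varepsilon(\hat x-x).$$

By (6) and (20),

$$\zeta=O(\varepsilon),\qquad \mathbb E_1[\zeta]\le-\alpha\varepsilon\phi+h\beta\varepsilon.\tag{24}$$

We treat the three kinds of round in turn.

(a) *Competitive rounds.* Here $|\tilde f'|\le\chi+\mathbb E_1[Z(\hat x)]$. We first note that

$$\chi\le\tilde Z\,(\chi/W+C\beta\varepsilon).$$

For $x\ge0$ this holds because $\tilde Z\ge W$. For $x<0$ it holds because $W\ge c$ and $\chi(x)(e^{\beta\varepsilon|x|}-1)\le C\beta\varepsilon$.

Furthermore, $W(\hat x)/W(x)=1+O(\pi)$ and $\phi=\nu q+O(\pi)$. So (14) and (24) give

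$$|\tilde f'|\le\tilde Z\,\bigl[1-c\pi-\alpha\nu q\varepsilon+C\beta\varepsilon+O(\varepsilon\pi+\varepsilon^2)\bigr].$$

This is at most $\tilde Z$ for small $\beta$ and large $K$.

(b) *Rounds with $v<\rho$.* Here $x\ge c_0K$, $u=\eta$, $v'=O(\varepsilon)$ and $\phi'=O(e^{-x})$. Also $f(x_+)-f(x_-)=O(\tilde Z)$. Differentiating (6) and using (4) and (15), we get

$$|\tilde f'|\le\tilde Z\,\Bigl[\sqrt{uv}+\sqrt{(1-u)(1-v)}+o(1)\Bigr]$$

as $K\to\infty$, uniformly in $n$ and $x$. The bracket is below $1$ for large $K$, because $v-u\ge\nu/2$.

(c) *Rounds with $u>\eta$.* Here $x\le-c_0K$ and $\tilde Z\asymp y$. The slopes of $x_+$ and $x_-$ are $1-u'/u$ and $1+u'/(1-u)$. By (6), (8) and (23),

$$\begin{aligned}\tilde f'&=\rho f'(x_+)+\eta f'(x_-)-u'\,\bigl(|\phi_0'|+J\bigr)+O(e^x)\\&=Q\bigl(f'(x_+),f'(x_-)\bigr)+O(\varepsilon^2y),\end{aligned}$$

where

$$Q(s_+,s_-)=\rho s_++\eta s_--\gamma j\,\bigl(|\phi_0'|+j\bigr),\qquad j=r_+s_+-r_-s_-.$$

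Since $\gamma=O(\varepsilon)$, the function $Q$ increases in both arguments on the bounded box $|s_\pm|\le Z(x_\pm)$. Its extreme values on this box are therefore taken at the corners $\pm(Z(x_+),Z(x_-))$. At these corners $j=\pm d\,\tilde Z+O(\varepsilon y)$. Thus

$$|\tilde f'|\le\mathbb E_1[Z(\hat x)]-\gamma\,d\,\tilde Z\,\bigl(|\phi_0'|-d\,\tilde Z\bigr)+O(\varepsilon^2y).$$

Now $\tilde Z\le\sigma e^{\alpha M}+O(e^x)$. By (16) and the choice of $\alpha$, this gives $|\phi_0'|-d\,\tilde Z\ge c$.

Moreover, (15), (24) and $\phi\ge-C\varepsilon$ give $\mathbb E_1[Z(\hat x)]\le\tilde Z\,(1+h\beta\varepsilon+C\varepsilon^2)$. Therefore

$$|\tilde f'|\le\tilde Z\,(1-c\varepsilon+h\beta\varepsilon+C\varepsilon^2)\le\tilde Z$$

for small $\beta$ and large $K$. We now fix $\beta$.

*The bound (18).* For $x\ge0$ we have $u=\eta$, so $\tilde V=\nu\pi(x_-)+\eta V(x_+)+\rho V(x_-)$. Hence

$$|\tilde V'|\le Ce^{-x}+(1+C\varepsilon y)\,\mathbb E_0[R(\hat x)].\tag{25}$$

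By the definition of $R$,

$$\frac{R(\hat x)}{R(x)}=\frac{\pi(\hat x)}{\pi(x)}\Bigl(1+\Lambda\beta\varepsilon y\,(\hat x-x)+O(\Lambda^2\varepsilon^2y)\Bigr).$$

The first factor is $1+O(e^{-x})$, and by (3) its mean under $\mathbb E_0$ is at most $1-ce^{-x}$. Also, $\mathbb E_0[\hat x-x]$ is minus a Kullback–Leibler divergence, which is at most $-c$ because $v-u\ge\nu/2$. So, for $K$ large in terms of $\Lambda$,

$$\mathbb E_0[R(\hat x)]\le R(x)\,\bigl(1-ce^{-x}-c\Lambda\beta\varepsilon y\bigr).$$

Choose $\Lambda$ so that the last term absorbs the term $C\varepsilon y$ in (25). Since $R\ge Le^{-\Lambda}/2$, we can then choose $L$ so that $ce^{-x}R$ absorbs $Ce^{-x}$. This gives $|\tilde V'|\le R$ and completes the induction. $\square$

**5.** We can now prove Theorem 1. Part (i) is contained in the Proposition. From here on, constants may depend on $\beta=\beta(\nu)$.

By (20), the limit $A_n=F_n(-\infty)$ exists, and $|F_n(x)-A_n|\le Cy$ for $x\le0$. Letting $x\to-\infty$ in (6) and (19) gives

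$$A_{n+1}=A_n+\varepsilon\,\phi_0(U(A_n)),\qquad A_0=0.$$

For large $K$ this map is increasing on $[0,F_*]$. It fixes $F_*$ and moves every smaller point upwards. Hence $A_n\uparrow F_*$. By (19), for $x\le-c_0K$,

$$u_*-Cy-C(F_*-A_n)\le u_n(x)\le u_*+C\min(\varepsilon,y).$$

Combining this with (7), with **1** and with the symmetry $x\to-x$, we get

$$T_*-Cy-C(F_*-A_n)\le\frac gI\le T_*+C\min(\varepsilon,y).\tag{26}$$

After enlarging $C$, this also holds for $|x|\le c_0K$. Indeed $y\ge c$ there, and $0\le g/I<T$ by **2**.

To sum over rounds we use the Green function of the unit interval,

$$\Gamma(x,\xi)=\pi(\min(x,\xi))\,\bigl(1-\pi(\max(x,\xi))\bigr).$$

It is bounded by both $\pi(x)(1-\pi(x))$ and $e^{-|\xi|}$. Its integral over $\xi$ is the binary entropy of $\pi(x)$. As a function of the price $\pi(x)$, it is concave and piecewise linear, with one kink at $\pi(\xi)$.

The price is a martingale. So in each round, the function

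$$\iota(\xi)=\Gamma(x,\xi)-\mathbb E[\Gamma(\hat x,\xi)]$$

is nonnegative, vanishes for $|\xi-x|>h$, and has integral $I$. The expected sum of $\iota(\xi)$ over the rounds telescopes, and is at most $\Gamma(x_0,\xi)$, where $\pi(x_0)=p$. Therefore

$$\mathbb E[G_N]\le\int\theta(\xi)\,\Gamma(x_0,\xi)\,d\xi\tag{27}$$

whenever $\theta(\xi)\ge0$ bounds $g/I$ in all rounds with $|x-\xi|\le h$.

*Upper bounds.* Put $\ell=c_0K-h$. By **2** and compactness, $g/I\le T-c$ for $|x|\le2h$. So we may take

$$\theta(\xi)=\begin{cases}T-c,&|\xi|\le h,\\ T,&h<|\xi|\le\ell,\\ T_*+C\min(\varepsilon,e^{-\beta\varepsilon|\xi|}),&|\xi|>\ell.\end{cases}$$

Since $\Gamma(x_0,\xi)\ge cp(1-p)$ for $|\xi|\le h$, Eq. (27) gives

$$\mathbb E[G_N]\le TH[Y]-cp(1-p)+Ce^{-\ell}.\tag{28}$$

For large $K$, this is below $TH[Y]$ whenever $|x_0|\le\ell/2$. This proves the first half of (iii), and the upper bound in (11) for these priors.

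For the remaining priors we may assume $x_0\le-\ell/2$. Then $\Gamma(x_0,\xi)\ge p/2$ on $[-\ell/2,0]$, while $\Gamma(x_0,\xi)\le p$ everywhere. Since $\int\min(\varepsilon,e^{-\beta\varepsilon|\xi|})\,d\xi\le C\log K$, Eq. (27) gives

$$\mathbb E[G_N]\le T_*H[Y]-(T_*-T)\,\frac{p\,\ell}4+Cp\log K\le T_*H[Y]$$

for large $K$.

*Lower bound.* Every round has $g\ge0$, so we may keep only the first $t=\lfloor N/2\rfloor$ rounds. In these rounds $F_*-A_n=o(1)$ as $N\to\infty$. So (26) gives

$$g\ge(T_*-o(1))\,I-C\int e^{-\beta\varepsilon|\xi|}\,\iota(\xi)\,d\xi.$$

Summing, and writing $X_{\le t}$ for the first $t$ orders, we obtain

$$\mathbb E[G_N]\ge(T_*-o(1))\,\bigl(H[Y]-H[Y|X_{\le t}]\bigr)-CKp(1-p).$$

In each round, the conditional mean of $\sqrt{\pi(1-\pi)}$ is multiplied by the right side of (4), which is at most $1-c$. The binary entropy of $\pi$ is at most $2\sqrt{\pi(1-\pi)}$. Hence $H[Y|X_{\le t}]\to0$, which proves (11).

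Finally, $H[Y]\ge p(1-p)\log\frac1{p(1-p)}$ and $T_*>T$. So the lower bound in (11) gives the second half of (iii). $\square$

**6.** It remains to prove Theorem 2. Let the traders use a Lipschitz rate $\omega(x)$ if $Y=1$, and the rate $-\omega(-x)$ if $Y=0$. Put $\Delta(x)=\omega(x)+\omega(-x)$. We shall have $0\le\omega\le1$ and $\inf\Delta>0$.

*A sufficient condition for equilibrium.* By symmetry, it suffices to consider $Y=1$. If one trader uses a rate $\hat\omega_t$ instead of $\omega(x_t)$, the market maker's log-odds follow

$$dx=\Bigl(\frac{\Delta^2}2+\frac{\Delta(\hat\omega-\omega)}K\Bigr)dt+\Delta\,dB.$$

Define

$$\psi(x)=\int_{-\infty}^x\frac{2\omega\pi}{\Delta^2},\qquad \mathcal V(x)=\int_x^\infty e^{-\xi}\psi(\xi)\,d\xi,\qquad \kappa=\frac{\Delta\psi}\pi.$$

We claim that $\omega$ is an equilibrium if

$$\kappa\le K\quad\text{everywhere, with equality where }\omega<1.\tag{29}$$

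Under (29), $\mathcal V'$ is bounded and $0\le\mathcal V\le\mathrm{const}\cdot e^{-x/2}$. By construction, $\frac12\Delta^2(\mathcal V''+\mathcal V')=-\omega(1-\pi)$. By Itô's formula, the sum of the trader's accumulated gain and $\mathcal V(x_t)/K$ has drift

$$K^{-1}(\hat\omega-\omega)(1-\pi)(1-\kappa/K)\le0.$$

So no strategy earns more than $\mathcal V(x_0)/K$. For $\hat\omega=\omega$ the drift vanishes and $\mathbb E[e^{-x_t/2}\mid Y=1]$ decays exponentially, so this value is attained. This proves the claim.

In equilibrium, the price is a martingale with volatility $\Delta\pi(1-\pi)$. The expected rate of informed gain is also $\Delta\pi(1-\pi)$. As a function of $p$, the integral below vanishes at $0$ and $1$ and has second derivative $-2/(\Delta p(1-p))$. Itô's formula therefore gives

$$\mathbb E[G]=\int\frac2{\Delta(\xi)}\,\Gamma(x_0,\xi)\,d\xi.\tag{30}$$

*The case $K=2$.* Take $\omega=2(1-\pi)/\lambda$. Then $\Delta=2/\lambda$, $\psi=\lambda\pi$ and $\kappa=2$. So (29) holds, and (30) equals $\lambda H[Y]$.

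*The case $K\ge3$.* For a threshold $\bar x\ge\log(K-1)$, let $\Delta$ be the even continuous function that equals $2$ on $[-\bar x,\bar x]$ and solves

$$K\Delta'=\bigl(K(1-\pi)-2\bigr)\Delta+2\qquad(x>\bar x).\tag{31}$$

Set $\omega=1$ for $x\le\bar x$ and $\omega=\Delta-1$ for $x>\bar x$.

For $x>\bar x$, the right side of (31) is negative at $\Delta=2$. The equation can also be written as $(\Delta-1)'=(1-\pi)\Delta-2(\Delta-1)/K$. Hence

$$1+e^{-(x-\bar x)}\le\Delta(x)<2\quad(x>\bar x),\qquad \lim_{x\to\infty}\Delta(x)=1.\tag{32}$$

It follows that

$$0\le2\psi(\bar x)+\log\bigl(1-\pi(\bar x)\bigr)=\int_{-\infty}^{-\bar x}\Bigl(\frac4{\Delta^2}-1\Bigr)\pi\le e^{-\bar x}\int_0^1\Bigl(\frac4{(1+s)^2}-1\Bigr)ds=e^{-\bar x}.$$

At $\bar x=\log(K-1)$, this gives $2\psi(\bar x)\le\log K+\frac1{K-1}<K-1=K\pi(\bar x)$. As $\bar x\to\infty$, it gives $\psi(\bar x)\to\infty$. By continuity, we can choose $\bar x$ with $\kappa(\bar x)=K$. We now check (29) on three intervals.

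- For $x\ge\bar x$, Eq. (31) says that $(K\pi/\Delta)'=\psi'$. Hence $\kappa=K$.
- For $x\le-\bar x$, the reflection of (31) gives $\kappa'=-(1-2/K)\kappa+(2/\Delta)(1-\kappa/K)$. If $\kappa\ge K$ at some point, then $\kappa'\le2-K$ everywhere to its left, so $\kappa$ is unbounded there. This contradicts $\kappa\le-4\log(1-\pi)/\pi$.
- For $|x|\le\bar x$, we have $\pi(\kappa-K)=\mathrm{const}-\log(1-\pi)-K\pi$. This is convex in $\pi$ and nonpositive at both ends, hence nonpositive throughout.

So $\omega$ is an equilibrium, and (30) and (32) give $H[Y]<\mathbb E[G]<2H[Y]$. As $p\to0$, any bounded interval contributes only $O(p)=o(H[Y])$ to (30), while $2/\Delta\to2$ at infinity. Hence $\mathbb E[G]/H[Y]\to2$. $\square$

## 4 Discussion

For $\nu\le1/2$, Theorem 1 determines how far the second law of [2] extends to the symmetric equilibrium of a large finite population. The gain is still at most a temperature times $H[Y]$, but that temperature is $T_*$, and no smaller one will do.

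Competition acts on the range of prices at which traders bluff, pushing it exponentially close to $0$ and $1$. By (28), the excess over $TH[Y]$ is therefore exponentially small in $K$ in absolute terms. Competition does not affect the limiting intensity of bluffing, which is why the optimal constant does not depend on $K$. The effect concerns assets that pay off on rare events. Theorem 2 suggests that at high temperatures, where (1) has almost no slack, it is visible at every prior.

Several questions remain open. We have not made $K_0(\nu)$ explicit, and we have not proved that the discrete equilibria converge to those of Theorem 2. Our results do not cover asymmetric equilibria, or traders who may decline to trade. Finally, numerical evaluation of (10) indicates that $T_*$ falls below $T$ near $\nu=0.56$. This mechanism should therefore violate (1) only in markets with enough noise trading.
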